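# What a Join View Grants over Uncertain Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An access control rule often hides an attribute by projecting it away: a user may learn that two RFID tags were together, but not where. We ask whether this still hides the location when the user learns the exact probability of each granted tuple. We work with tuple-independent databases over a known, finite set of tags and $m$ locations.

For any set of granted co-location tuples and base tuples, we show that a matroid union test tells, for almost every database, whether a hidden tuple has finitely many possible probabilities or a whole interval of them. When $m\ge3$ and the grant consists of pairs of tags and complete rows of the location table, we characterize exactly the base tuples that are certain answers for almost every database. Both tests run in polynomial time. In particular, for $m\ge 3$, one user's own row and all pairwise co-location probabilities among $n\ge2$ tags determine almost every location table if and only if $n\ge 2m+1$.

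## 1. INTRODUCTION

View-based access control grants a user some views, and with them everything that the views imply. Rastogi, Suciu and Welbourne [15] carry this principle over to probabilistic data. They call a query a *certain answer* if its probability is fixed by the probabilities of the granted views, and they use this notion to decide how much noise each answer receives. They show that certainty is coNP-hard to decide over tuple-independent databases, and in practice they rely on sufficient conditions based on query rewriting.

Sufficient conditions do not tell the author of a policy what the policy gives away. In this paper we answer that question for the join view in their running example. The view can reveal the attribute it was written to hide, and for almost every database the tuples it reveals are governed by a packing condition on the graph of granted pairs.

## 2. MOTIVATING APPLICATION

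### 2.1 Data

We use the table `LocatedAt` of [15] at one fixed time. Let $V$ be a finite set of tags, and let $1,\dots,m$ be the locations. The tuple $t_{vl}$ says that tag $v$ is at location $l$. As in the experiments of [15], the tuples are independent. A database is therefore a matrix $p\in[0,1]^{V\times m}$ of tuple probabilities, with a row for each tag and a column for each location.

### 2.2 Privacy Policy

The Ownership rule of [15] grants tuples of the view

$$\text{isWith}(v,o,t)\ \text{ AS }\ \text{LocatedAt}(v,l,t)\wedge\text{LocatedAt}(o,l,t),$$

which omits $l$. More generally, for a nonempty set $e\subseteq V$ let $\phi_e=\bigvee_l\bigwedge_{v\in e}t_{vl}$. Put

$$s_{el}=\prod_{v\in e}p_{vl},\qquad y_{el}=1-s_{el},\qquad y_e=\prod_{l=1}^m y_{el}.$$

Then $\Pr[\phi_e]=1-y_e$.

A *grant* $\mathcal G$ consists of a family $E$ of distinct nonempty subsets of $V$ and sets $K_1,\dots,K_m\subseteq V$. It releases $\Pr[\phi_e]$ for $e\in E$, and $p_{vl}$ for $v\in K_l$.

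In a *pair grant* $(E,K)$, every member of $E$ has two elements and every $K_l$ equals $K$. Thus $E$ is a graph, and $K$ is the set of tags whose rows are known. A typical member of $K$ is the querier, Alice: her own row is the context of the PAC rule in [15], and contexts are disclosed.

### 2.3 Certain Answers

DEFINITION 2.1 (POSSIBLE AND CERTAIN ANSWERS). *A database $p'\in[0,1]^{V\times m}$ is consistent with $p$ if $\mathcal G$ releases the same numbers on both. The possible answers to a formula $\psi$ are its probabilities in the databases consistent with $p$. If there is only one, $\psi$ is certain.*

Certainty here is Definition 5.9 of [15] for the class of tuple-independent databases. In two other classes the projection does its job.

**Example 2.2** Grant all pairs and Alice's row. Suppose the data is deterministic, each tag is at one location, and $m\ge3$. If Bob is not with Alice, we can exchange his location with a third one throughout the database. No view changes, so his location is not certain.

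Suppose instead that each tag independently chooses exactly one location. Then $\Pr[\phi_{vw}]=\sum_lp_{vl}p_{wl}$. For $m\ge4$ and positive probabilities, we can apply to all rows a small rotation that fixes Alice's row and the all-ones vector. Again no view changes, however many tags there are.

### 2.4 Problem Statement

Which tuples does a grant reveal over tuple-independent data? We look for answers that depend only on the grant and hold for *almost every* database, in the sense of Lebesgue measure. Our contributions are the following.

- For every grant, we decide whether a base tuple or co-location tuple has finitely many possible answers (Theorem 3.2, proved in Sec. 4).
- For pair grants with $m\ge3$, we decide whether a base tuple is certain for almost every database (Theorem 3.4, proved in Sec. 5).
- In the same setting, we derive the threshold $2m+1$ and compute the best almost-everywhere upper bound on the privacy parameter of [15] (Sec. 6).

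## 3. THE APPROACH

### 3.1 The Rank of a Grant

Let $b_e\in\mathbb Q^V$ be the incidence vector of $e$. For $A\subseteq V$, let $\mathbb Q^A$ be the subspace of vectors supported on $A$. For a subspace $P\subseteq \mathbb Q^V$ and $B\subseteq E$, let $r_P(B)$ be the rank of $\{b_e:e\in B\}$ modulo $P$. We write $r_A$ when $P=\mathbb Q^A$, and we say that $B$ is independent, or spans, when its vectors do.

Given subspaces $P_1,\dots,P_m$, define

$$\nu(E)=\max_{B\subseteq E}\Big(|B|-\sum_{l}r_{P_l}(B)\Big).\tag{1}$$

Unless stated otherwise, $P_l=\mathbb Q^{K_l}$. The matroid union theorem [18, Ch. 42] says that $|E|-\nu(E)$ is the largest size of a disjoint union $I_1\cup\dots\cup I_m\subseteq E$ in which each $I_l$ is independent modulo $P_l$. This number can be computed in polynomial time.

DEFINITION 3.1 (RANK). *The rank of a grant is $d(\mathcal G)=\sum_l|K_l|+|E|-\nu(E)$.*

THEOREM 3.2. *Let $\mathcal G$ be any grant, let $\psi$ be a tuple $t_{vl}$ or a formula $\phi_f$, and let $\mathcal G+\psi$ be the grant that also releases $\psi$. For almost every database:*

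*(a) if $d(\mathcal G+\psi)=d(\mathcal G)$, then $\psi$ has finitely many possible answers;*

*(b) otherwise, its possible answers include an interval of positive length.*

### 3.2 Exposed Tags

Having finitely many answers is weaker than being certain. To decide certainty for a pair grant $(E,K)$ we need two more notions.

The function $|B|-m\,r_K(B)$ is supermodular, so its maximizers are closed under intersection. The smallest maximizer is the *core*

$$R=\{e\in E:\nu(E-e)<\nu(E)\}.$$

DEFINITION 3.3 (LINK). *A link for $A\subseteq V$ is a set of edges, none contained in $A$, of one of two forms:*

- *a path between two distinct tags of $A$ whose other tags are outside $A$;*
- *an odd cycle with a path attached to it at one end, whose only tag in $A$ is the other end of the path. The path may have length zero.*

**Algorithm 1** Exposed tags

**Inputs:** a pair grant $(E,K)$ and the number $m$
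**Output:** the set $A^*$ of *exposed* tags

1. Compute the core $R$, and set $A=K$.
2. While $R$ contains a link for $A$, add the tags of that link to $A$.
3. Return $A^*=A$.

THEOREM 3.4. *Let $(E,K)$ be a pair grant and $m\ge3$. Algorithm 1 runs in polynomial time, and its output does not depend on the links chosen. For every tag $v$ and location $l$:*

*(a) if $v\in A^*$, then $t_{vl}$ is certain for almost every database;*

*(b) if $v\notin A^*$, then there is a nonempty open set of databases on which $t_{vl}$ is not certain.*

**Example 3.5** Suppose Bob is the only tag outside $K$, and he is paired with $j$ known tags. If $j<m$, each of his tuples has an interval of possible answers for almost every database. If $j=m$ there are finitely many, but the core is empty and Bob is not exposed. If $j>m$, all $j$ pairs are in the core, and any two form a link that exposes him.

### 3.3 Discussion

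The theorems describe what exact view probabilities determine. They do not give an efficient or numerically stable reconstruction. Statements about almost every database do not cover special tables, such as those with zero entries. Theorem 3.4(b) allows an unexposed tuple to be certain on some databases; Theorem 3.2(b) is the test that guarantees ambiguity almost everywhere.

## 4. STRESSES

### 4.1 Differentials

Call a complex matrix $p$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every database is generic.

For finitely generated fields $F\subseteq L$ of characteristic zero, let $\Omega_{L/F}$ be the space of Kähler differentials, and write $d\log u=du/u$. Elements of $L$ are algebraically independent over $F$ exactly when their differentials are linearly independent. We use the following result of Ax [2], in the form given by Rosenlicht [17].

FACT 4.1. *Let $\alpha_1,\dots,\alpha_j\in F$ be linearly independent over $\mathbb Q$, and let $u_1,\dots,u_j\in L$ be nonzero. If $\sum_i\alpha_i\,d\log u_i=0$ in $\Omega_{L/F}$, then every $u_i$ is algebraic over $F$.*

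Section 5.3 needs a little more than generic matrices. Fix subspaces $P_1,\dots,P_m\subseteq\mathbb Q^V$, and put $N=\sum_l\operatorname{codim}P_l$. For a matrix $p$ with nonzero entries, let $F$ be the field generated by the monomials $\prod_vp_{vl}^{\chi_v}$, over all $l$ and all $\chi\in P_l\cap\mathbb Z^V$.

Call $p$ *admissible* if each column separately has algebraically independent entries and $\operatorname{trdeg}(\mathbb Q(p)/F)=N$. Generic matrices are admissible.

For admissible $p$, identify $d\log p_{vl}$ with the unit vector of $v$ in the $l$-th summand to get

$$\Omega_{\mathbb Q(p)/F}\ \cong\ \bigoplus_l\ \mathbb Q(p)\otimes(\mathbb Q^V/P_l).$$

Indeed, the right side maps onto the left, and both have dimension $N$. Put $g_{el}=s_{el}/y_{el}=1/y_{el}-1$. Then $d\log y_{el}$ corresponds to $-g_{el}b_e$ in summand $l$.

DEFINITION 4.2 (STRESS). *A stress of $p$ is a vector $\omega\in\mathbb C^E$ such that $\sum_e\omega_eg_{el}b_e\in \mathbb C\otimes P_l$ for every $l$. Equivalently, $\sum_e\omega_e\,d\log y_e=0$ in $\mathbb C\otimes\Omega_{\mathbb Q(p)/F}$.*

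The stresses form a vector space with a basis defined over $\mathbb Q(p)$. A *generic stress* is a combination of such a basis whose coefficients are algebraically independent over $\mathbb Q(p)$.

### 4.2 Counting Stresses

LEMMA 4.3. *If $p$ is admissible, its space of stresses has dimension $\nu(E)$. If, in addition, $E$ is the only maximizer in (1) and $\omega$ is a generic stress, then every $y_{el}$ is algebraic over $F(\omega)$.*

**Proof** Let $k$ be the dimension. The stresses supported on a set $B$ are cut out by at most $\sum_lr_{P_l}(B)$ linear equations, so $k\ge\nu(E)$.

For the converse, number the tags $1,2,\dots$, and order $E$ by the distinct positive weights $n(e)=\sum_{v\in e}2^v$. Let $\omega$ be a generic stress. By choosing a basis of the $\mathbb Q$-span of its entries, we can write

$$\omega=\sum_{i=1}^j\alpha_i\lambda^i,$$

where the $\alpha_i$ are linearly independent over $\mathbb Q$ and the $\lambda^i\in\mathbb Z^E$ are linearly independent. After a rational change of basis, the first nonzero positions $e_1,\dots,e_j$ of the $\lambda^i$ are distinct. Let $B=\{e_1,\dots,e_j\}$. Since $F(\omega)=F(\alpha)$, we have $\operatorname{trdeg}(F(\omega)/F)\le|B|$.

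Define $u_{il}=\prod_ey_{el}^{\lambda^i_e}$. The stress condition for column $l$ gives $\sum_i\alpha_i\,d\log u_{il}=0$ in $\Omega_{\mathbb Q(p,\omega)/F(\omega)}$. By Fact 4.1, every $u_{il}$ is algebraic over $F(\omega)$.

Next we bound the transcendence degree of the $u_{il}$ over $F$. The differential $d\log u_{il}$ corresponds to $-\sum_e\lambda^i_eg_{el}b_e$ in summand $l$. Column $l$ has algebraically independent entries, so substituting $p_{vl}=z^{2^v}$ cannot increase the rank of these $j$ vectors.

After the substitution, $g_{el}=z^{n(e)}(1+O(z))$. Divide the $i$-th vector by $z^{n(e_i)}$ and set $z=0$. The result is a nonzero multiple of $b_{e_i}$. Hence the rank in summand $l$ is at least $r_{P_l}(B)$, and

$$\operatorname{trdeg}(F(u)/F)\ge\sum_lr_{P_l}(B).$$

Combining these facts,

$$
\begin{aligned}
N+k&=\operatorname{trdeg}(\mathbb Q(p,\omega)/F)\\
&=\operatorname{trdeg}(F(\omega)/F)+\operatorname{trdeg}(\mathbb Q(p,\omega)/F(\omega,u))\\
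&\le|B|+\operatorname{trdeg}(\mathbb Q(p)/F(u))\\
&\le|B|+N-\sum_lr_{P_l}(B).
\end{aligned}
$$

Thus $k=\nu(E)$, and $B$ is a maximizer. If $E$ is the only maximizer, then the $\lambda^i$ span $\mathbb Q^E$. In that case a positive power of each $y_{el}$ is a Laurent monomial in the $u_{il}$, and so is algebraic over $F(\omega)$. $\square$

**Proof of Theorem 3.2** Let $p$ be a generic database. In the Jacobian of the released numbers, the rows of the released base tuples are distinct unit vectors. After eliminating them and rescaling rows and columns, the left kernel is the space of stresses. By Lemma 4.3 the Jacobian has rank $d(\mathcal G)$. The same applies to $\mathcal G+\psi$.

If the two ranks are equal, $\Pr[\psi]$ is algebraic over the released numbers. It is then a root of a nonzero polynomial whose coefficients are polynomials over $\mathbb Q$ in those numbers. Since $p$ is generic, this relation is an identity in the entries of the database. Every possible answer is therefore a root of the same nonzero polynomial.

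Otherwise, note that the Jacobian of $\mathcal G$ has constant rank near $p$, which is an interior point of the cube. The consistent databases near $p$ form a manifold whose tangent space is the kernel of that Jacobian. The derivative of $\Pr[\psi]$ does not vanish on this kernel, so $\Pr[\psi]$ takes an interval of values. $\square$

### 4.3 Redundant Families

Now let every $P_l$ be $\mathbb Q^K$. Put $U=V\setminus K$, and write $p_K$ and $p_U$ for the corresponding rows. The stress conditions become

$$\sum_{e\ni v}\omega_eg_{el}=0\qquad(v\in U,\ 1\le l\le m).\tag{2}$$

Call a nonempty family $E$ *$m$-redundant over $K$* if, for each $e\in E$, the family $E-e$ contains $m$ disjoint sets that each span $\mathbb Q^V$ modulo $\mathbb Q^K$.

LEMMA 4.4. *Let $E$ be $m$-redundant over $K$, let $p$ be generic with $m$ columns, and let $\omega$ be a generic stress. Then:*

*(a) $p$ is algebraic over the field generated by $p_K$ and the $y_e$;*

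*(b) the entries of $\omega$ and $p_K$ are algebraically independent;*

*(c) the Jacobian of (2) with respect to $p_U$ is nonsingular.*

**Proof** By matroid union, $\nu(E)=|E|-m|U|$ and $\nu(E-e)=\nu(E)-1$ for all $e$. So $E$ is the only maximizer. By Lemma 4.3, the $d\log y_e$ have rank $m|U|$ over $F=\mathbb Q(p_K)$, which gives (a).

The same lemma makes every $s_{el}$ algebraic over $F(\omega)$. Since $E$ spans, $p$ is algebraic over $F(\omega)$ as well. But $\mathbb Q(p,\omega)$ has transcendence degree $m|V|+\nu(E)=|E|+m|K|$, which gives (b).

Differentiating (2) gives $m|U|$ linear relations among $dp$ and $d\omega$ in $\Omega_{\mathbb Q(p,\omega)/\mathbb Q}$. Their $d\omega$ parts are independent, because (2) has rank $|E|-\nu(E)=m|U|$ in $\omega$. If (c) failed, some combination would be a nontrivial relation among $d\omega$ and $dp_K$ alone. This contradicts (b). $\square$

## 5. CERTAIN TUPLES

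In this section $(E,K)$ is a pair grant and $m\ge3$.

### 5.1 Cores and Links

LEMMA 5.1. *Let $P$ be the sum of $\mathbb Q^K$ and the span of $R$.*

*(a) For each $e\in R$, the set $R-e$ contains $m$ disjoint sets that each span $P$ modulo $\mathbb Q^K$.*

*(b) Every $B\subseteq E\setminus R$ satisfies $|B|\le m\,r_P(B)$.*

**Proof** Since $R$ is the smallest maximizer, $\nu(R-e)\le|R|-m\,r_K(R)-1$. So $R-e$ contains $m$ disjoint independent sets of total size at least $m\,r_K(R)$, which gives (a). For (b), compare the values of $R\cup B$ and $R$ in (1). $\square$

Let $C$ be a link for $A$, with tag set $S$. Its vectors $b_e$ are independent in $\mathbb Q^V$. Modulo $\mathbb Q^A$ they have rank $|S\setminus A|=|C|-1$. Up to scale, there is thus one relation

$$\sum_{e\in C}c_eb_e=\chi,\qquad 0\ne\chi\in\mathbb Q^A.\tag{3}$$

All $c_e$ are nonzero. For a link of the first form we take them to be $\pm1$. For the second form we take $\pm1$ on the cycle and $\pm2$ on the attached path.

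For a connected component $U$ of the graph $(V,R)$ with $A$ deleted, let $E_U$ be the set of edges of $R$ that meet $U$. Call $U$ *active* if $E_U$ touches at least two tags of $A$, or touches exactly one and is not bipartite. Any link for $A$ in $R$ lies in $E_U$ for some active $U$. The next lemma gives a converse.

LEMMA 5.2. *If $U$ is active, then $E_U$ contains a link $C$ for $A$, with tag set $S$, such that every edge of $E_U$ inside $S$ belongs to $C$, and every tag of $U\setminus S$ has at most three neighbors in $S$ in the graph $E_U$.*

**Proof** *Case 1: $E_U$ touches at least two tags of $A$.* Take a shortest path in $E_U$ between distinct tags of $A$. A chord would shorten it. So would a tag with four neighbors on it, since two of them are at least three steps apart.

*Case 2: $E_U$ touches one tag of $A$.* The *level* of a tag is its distance in $E_U$ from that tag. Let $D$ be the first level that contains both ends of an edge. Choose such an edge $v_Dw_D$ and shortest paths $v_0,\dots,v_D$ and $w_0,\dots,w_D$ from level 0. Make these choices so that the last index $j$ with $v_j=w_j$ is as large as possible, and let the paths coincide up to $j$. The two paths and the edge form a link.

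Any other edge inside $S$ would be $v_iw_{i+1}$ or $w_iv_{i+1}$ with $i>j$. Rerouting through it would increase $j$.

Suppose a tag $u\notin S$ of level $i$ has four neighbors in $S$. They must be two tags of level $i-1$, together with two of level $i+1$ if $i<D$, or two of level $D$ if $i=D$. In particular $j<i-1$. If $i<D$, route both paths through $u$. If $i=D$, use the edge $uv_D$ and route both paths through $v_{D-1}$. Either choice increases $j$, a contradiction. $\square$

Call $A\supseteq K$ *closed* if $R$ contains no link for $A$.

LEMMA 5.3. *If $A$ is closed, the span of $\{b_e:e\in R,\ e\not\subseteq A\}$ meets $\mathbb Q^A$ only in zero. The output of Algorithm 1 is the smallest closed set, and it can be found in polynomial time.*

**Proof** Suppose a combination of these vectors lies in $\mathbb Q^A$. Then so does its part on each $E_U$, because no other edges meet $U$. If $E_U$ does not touch $A$, that part is zero. Otherwise, by Lemma 5.2, $E_U$ is bipartite and touches exactly one tag of $A$. The part is then supported on that tag and is orthogonal to the $\pm1$ coloring of $E_U$, so again it is zero.

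Now let $A\subseteq A'$ with $A'$ closed, and let $C\subseteq R$ be a link for $A$. By (3), the sum of $c_eb_e$ over the edges of $C$ not contained in $A'$ lies in $\mathbb Q^{A'}$, so it vanishes. By independence there are no such edges. Hence the algorithm never leaves $A'$, and it stops at a closed set.

Each round adds a tag. Active components, and a link in each, can be found by graph search. $\square$

### 5.2 Exposed Tags Are Certain

**Proof of Theorem 3.4(a)** Let $p$ be generic, and let $p'$ be consistent with $p$. Let $A\supseteq K$ be the set of tags whose rows agree in $p$ and $p'$. By Lemma 5.3 it suffices to show that $A$ is closed.

Suppose it is not. Choose an active component $U$, and choose $C$ and $S$ by Lemma 5.2. We will show that $p$ and $p'$ agree on $S$, although $S\not\subseteq A$.

The graph $E_U$ is connected and touches $A$, so its vectors project onto a spanning set of $\mathbb Q^U$. Projecting the sets of Lemma 5.1(a) to $\mathbb Q^U$ shows that $E_U$ is $m$-redundant over $A$ on the tag set $U\cup A$. For the rest of the proof we discard all other tags and edges, and write $V=U\cup A$, $K=A$ and $E=E_U$.

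**Step 1: a common stress.** Let $F=\mathbb Q(p_K)$ and $L=F(y_e:e\in E)$. By Lemma 4.4(a), $L$ has transcendence degree $m|V|$. Since $L\subseteq\mathbb Q(p')$, the matrix $p'$ is generic too, and both matrices are algebraic over $L$.

The stresses of either matrix are therefore the linear relations among the $d\log y_e$ in $\mathbb C\otimes\Omega_{L/F}$. This space has a basis over $L$, so we can choose one $\omega$ that is a generic stress of both.

**Step 2: the ratios depend only on the stress.** Define

$$h_{el}=y_{el}(p)/y_{el}(p').$$

Let $p_{Kl}$ be the known part of column $l$. The equations (2) for column $l$ involve only $\omega$ and that column. By Lemma 4.4(c), column $l$ of either matrix is a nonsingular solution of them, so it is algebraic over $\mathbb Q(\omega,p_{Kl})$. Hence so is $h_{el}$.

On the other hand, $\prod_lh_{el}=1$, so $h_{el}$ is also algebraic over $\mathbb Q(\omega,p_{Kl'}:l'\ne l)$. By Lemma 4.4(b), these two fields are algebraically independent over $\mathbb Q(\omega)$. It follows that $h_{el}$ is algebraic over $\mathbb Q(\omega)$.

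Fix $l$ and drop it from the notation. Call the two columns $a$ and $a'$. We will compute $h_e$ for $e\in C$ by moving the known entries, with $\omega$ fixed, until all probabilities on $S$ approach 1.

**Step 3: a power series solution.** Choose complex numbers $q_v$, for $v\in K$, algebraically independent over $\mathbb Q(\omega)$. We construct a solution $\tilde a$ of the one-column system (2) over $\mathbb C[[\varepsilon]]$ of the form

$$\tilde a_v=q_v\quad(v\in K\setminus S),\qquad \tilde a_v=1+\varepsilon x_v\quad(v\in S),$$

where $x_v=q_v$ for $v\in S\cap K$. The unknowns are $x_v$ for $v\in S\setminus K$, and $\tilde a_u$ for $u\in U\setminus S$. We first solve the equations at $\varepsilon=0$.

*Equations at $U\setminus S$.* Assume this set is nonempty. Setting the entries on $S$ to 1 gives the system (2) for the family

$$E^\circ=\{e\setminus S:\ e\in E\text{ meets }U\setminus S\}$$

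on the tags $V\setminus S$. The weight of a member of $E^\circ$ is the sum of the $\omega_e$ over the edges that produce it. By Lemma 5.2 there are at most $3\le m$ such edges.

An $m$-redundant family still spans after any $m$ deletions. Hence $E^\circ$ still spans after any one deletion, so it is 1-redundant over $K\setminus S$. Lemma 4.4, applied with one column, provides a nonsingular solution for some algebraically independent weights and known entries. In that solution no entry is zero and no $s_e$ equals 1.

Our weights and known entries are also algebraically independent. A field isomorphism therefore gives a solution for them with the same properties.

*Equations at $S\setminus K$.* For $e=vw\in C$ put $x_e=x_v+x_w$, so that $y_e=-\varepsilon x_e+O(\varepsilon^2)$. Every edge outside $C$ has an end outside $S$, and has $y_e\ne0$ at $\varepsilon=0$. Multiplying the equations by $-\varepsilon$ and setting $\varepsilon=0$ gives

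$$\sum_{e\in C,\ e\ni v}\frac{\omega_e}{x_e}=0\qquad(v\in S\setminus K).\tag{4}$$

These say that $(\omega_e/x_e)_{e\in C}$ is a multiple of the vector $c$ in (3). The unknowns $x_v$ parametrize bijectively the hyperplane $\sum_Cc_ex_e=\chi\cdot q$, and $\chi\cdot q\ne0$. So (4) has the solution

$$x_e=\frac{\theta\,\omega_e}{c_e},\qquad\theta=\frac{\chi\cdot q}{\sum_{f\in C}\omega_f}.$$

This solution is nonsingular. Indeed, a vector $(\delta_e)$ in the kernel of the Jacobian satisfies $\sum_Cc_e\delta_e=0$ and $\omega_e\delta_e/x_e^2=\kappa c_e$ for some $\kappa$. Then $\kappa\theta^2\sum_C\omega_e=0$, so $\kappa=0$ and $\delta=0$.

At $\varepsilon=0$ the two groups of equations have disjoint sets of unknowns, so the full Jacobian is nonsingular. The formal implicit function theorem now gives $\tilde a$.

**Step 4: comparing the columns.** Consider all pairs consisting of a column and a weight vector that satisfy (2), where the column has no zero entry and no $s_e=1$. The equations are linear in the weights and always have rank $|U|$. These pairs therefore form a vector bundle over an open subset of affine space, which is an irreducible variety over $\mathbb Q$ of dimension $|E|+|K|$.

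Both $(a,\omega)$ and $(\tilde a,\omega)$ are generic points of this variety, because in both the weights and known entries are algebraically independent. So there is a field embedding that fixes $\omega$ and sends $a$ to $\tilde a$. Extend it to an embedding of the algebraic closure of $\mathbb Q(a,\omega)$ into the algebraic closure of $\mathbb C((\varepsilon))$.

Let $\tilde a'$ and $\tilde h_e$ be the images of $a'$ and $h_e$. By Step 2, each $\tilde h_e$ is a nonzero complex constant, and

$$y_e(\tilde a')=y_e(\tilde a)/\tilde h_e\qquad(e\in E).$$

From here on, $x_e$ denotes its value at $\varepsilon=0$. The column $\tilde a'$ also satisfies (2). Since $g_e=1/y_e-1$, the coefficient of $\varepsilon^{-1}$ gives (4) with $\omega_e\tilde h_e$ in place of $\omega_e$. Thus $(c_e\tilde h_e)_{e\in C}$ is a multiple of $c$, so $\tilde h_e$ has a single value $\tilde h$ on $C$.

By (3), $\prod_Cs_e^{c_e}$ is a monomial in the known entries, so it is the same for $\tilde a$ and $\tilde a'$. On $C$ we have

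$$s_e(\tilde a)=1+\varepsilon x_e+O(\varepsilon^2),\qquad s_e(\tilde a')=1+\varepsilon x_e/\tilde h+O(\varepsilon^2).$$

Comparing the coefficients of $\varepsilon$ in the two products gives $\chi\cdot q=(\chi\cdot q)/\tilde h$, so $\tilde h=1$.

Therefore $s_e(a)=s_e(a')$ for all $e\in C$. The link is connected and contains a known tag, so $a$ and $a'$ agree on $S$. This holds for every column, which gives $S\subseteq A$, a contradiction. $\square$

### 5.3 The Remaining Tags

**Proof of Theorem 3.4(b)** Let $A=A^*$ and $v\notin A$. By symmetry, take $l=1$. We exchange two locations outside $A$ and then repair the views that this disturbs.

Let $P$ be as in Lemma 5.1, and let $W$ be the span of the edges of $R$ not contained in $A$. Every tag of $A$ is joined to $K$ by a path in $R$, so $\mathbb Q^A\subseteq P$. By Lemma 5.3, $P=\mathbb Q^A\oplus W$.

For each $w\in A$ we can therefore choose $z^w\in\mathbb R^V$ that is orthogonal to $W$ and restricts on $A$ to the unit vector of $w$. Define $\pi(x)=x-\sum_{w\in A}x_wz^w$.

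Represent a positive matrix by the coordinatewise logarithms $x^1,\dots,x^m$ of its columns. Let $\sigma$ replace $x^1$ and $x^2$ by

$$x^1+\pi(x^2-x^1)\quad\text{and}\quad x^2-\pi(x^2-x^1).$$

The map $\sigma$ fixes the rows in $A$. For $e\in R$ not contained in $A$, it exchanges $s_{e1}$ and $s_{e2}$. Hence it preserves $y_e$ for every $e\in R$.

Choose $p^0\in(0,1)^{V\times m}$ whose first two columns agree on $A$, and whose entries are otherwise algebraically independent. Then $p^1=\sigma(p^0)$ is $p^0$ with those two columns exchanged. It is consistent with $p^0$ and differs from it at $(v,1)$.

The matrix $p^1$ is admissible for $P_1=\dots=P_m=P$. Each of its columns has algebraically independent entries, the field $\mathbb Q(p^1)$ has transcendence degree $m|V|-|A|$, and $F$ has transcendence degree $m\dim P-|A|$.

By Lemmas 5.1(b) and 4.3, the family $E\setminus R$ has no nonzero stress at $p^1$ for these subspaces. Equivalently, the derivative of $(\log y_e)_{e\in E\setminus R}$ at $p^1$ is surjective when each logarithmic column moves only within $P^\perp$. Such moves change neither the rows in $A$ nor the $y_e$ with $e\in R$.

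By the implicit function theorem, for every $p$ near $p^0$, a small move of this kind takes $\sigma(p)$ to a matrix $p'$ with $y_e(p')=y_e(p)$ for all $e\in E$. The matrix $p'$ is near $p^1$. So it is a database, it is consistent with $p$, and $p'_{v1}\ne p_{v1}$. $\square$

## 6. CONSEQUENCES

### 6.1 Dense Grants

COROLLARY 6.1. *Let $m\ge3$, and let $(E,K)$ be a pair grant whose graph is 2-connected and $2m$-edge-connected. Suppose that $|K|\ge2$, or that $|K|=1$ and the graph is not bipartite. Then the grant determines almost every database.*

**Proof** By the theorem of Tutte and Nash-Williams [18, Ch. 51], a graph has $m$ disjoint spanning trees if every partition into $j$ parts is crossed by at least $m(j-1)$ edges. For $j\ge2$ our graph has at least $mj$ crossing edges. So each $E-e$ has $m$ disjoint spanning trees, and $R=E$.

Let $K\subseteq A\ne V$. If $|A|\ge2$, then 2-connectivity gives a link of the first form. If $|A|=1$, an odd cycle gives a link of the second form. Hence $A^*=V$. $\square$

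The Ownership rule pairs people with objects. If it grants all pairs between at least $2m$ people and at least $2m$ objects, then two known rows almost always reveal all the others.

COROLLARY 6.2. *Let $m\ge3$. Grant all pairs among $n\ge2$ tags, together with Alice's row, and let $t$ be a tuple in another row.*

*(a) If $n<2m$, then $t$ has an interval of possible answers for almost every database.*

*(b) If $n=2m$, then $t$ has finitely many possible answers for almost every database, and more than one on a nonempty open set.*

*(c) If $n>2m$, then $t$ is certain for almost every database.*

**Proof** (a) A connected set of edges on $j$ tags, with $2\le j<2m$, has rank at least $j-1$ and at most $j(j-1)/2<m(j-1)$ edges. Ranks add over components, so $|B|\le m\,r_K(B)-1$ for every nonempty $B$. Releasing $t$ lowers the sum of ranks in (1) by at most one. Thus $\nu$ stays zero, $d$ increases, and Theorem 3.2(b) applies.

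(b) The complete graph on $2m$ vertices splits into $m$ Hamiltonian paths. Hence $\nu=0$ and $d=mn$, which is the largest possible rank. The core is empty. Apply Theorems 3.2(a) and 3.4(b).

(c) This follows from Corollary 6.1. $\square$

With 200 locations, the number of readers assumed in the experiments of [15], the threshold is 401 tags.

### 6.2 The Privacy Parameter

In [15], each granted view has a privacy requirement in $[0,1]$, derived from its context. The parameter $\rho(\psi)$ is the least $\tau$ such that $\psi$ is certain given the views with requirement at most $\tau$. We take it to be 1 if there is no such $\tau$.

COROLLARY 6.3. *Let $m\ge3$. Give each pair and each known row of a pair grant a fixed requirement, independent of $p$. Let $\tau_v$ be the least $\tau$ for which the views with requirement at most $\tau$ expose $v$, or 1 if there is none. Then $\tau_v$ is computable in polynomial time, $\rho(t_{vl})\le\tau_v$ for almost every database, and equality holds on a set of positive measure.*

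**Proof** Run Algorithm 1 once for each distinct requirement. Theorem 3.4(a) gives the inequality. For equality, apply Theorem 3.4(b) to the views with requirement below $\tau_v$. $\square$

## 7. RELATED WORK

The view and the notion of certainty are from [15], whose practical tests build on Ré and Suciu [16]. Miklau and Suciu [12] study when a view carries no information about a query, whereas we ask when it determines the query's probability. Dylla and Theobald [7] fit tuple probabilities to labeled lineage formulas. Our theorems address the uniqueness of such a fit for the formulas $\phi_e$.

Our problem is matrix completion with the sum of products replaced by $1-\prod_l(1-p_{vl}p_{wl})$. For ordinary low-rank matrices, Singer and Cucuringu [19] and Király, Theran and Tomioka [11] give algebraic tests for completability. Bernstein [3] gives a combinatorial description of the underlying matroid in rank two. He also describes the matroid of a coordinatewise product of two linear spaces [4], but Antolini, Dewar and Tanigawa [1] show that the conjectured formula for more factors fails. The vector $(y_e)$ is a coordinatewise product of $m$ nonlinear factors, and Lemma 4.3 gives its matroid for every $m$.

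Related products occur in restricted Boltzmann machines, whose dimension was determined by Montúfar and Morton [13]. They also occur in noisy-or networks, which Jernite, Halpern and Sontag [9] identify under a condition on the network's structure. Neither work treats arbitrary patterns of observed entries.

The closest analogues of Theorem 3.4 are in rigidity theory. Sugiyama and Tanigawa [20] characterize generic global rigidity by redundant tree packing in the $\ell_p$-plane for even $p\ne2$, and give sufficient conditions in higher dimensions. Jordán and Tanigawa [10] study which individual distances are determined in the Euclidean plane. Theorem 3.4 answers the corresponding question for individual tuples, for our different measurement map and every $m\ge3$. We know of no earlier characterization for this map.

Several ideas in our proofs are borrowed. The need for redundancy goes back to Hendrickson [8], and the use of a stress shared by two solutions goes back to Connelly [5]. Substituting powers of one variable to bound a rank is a standard tropical technique, used for example by Draisma [6]. Equations (2) describe critical points of a product of powers, and Lemma 4.4(c) parallels the nondegeneracy theorem of Orlik and Terao [14] for linear factors.

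## 8. CONCLUSION

Over tuple-independent data, projecting an attribute out of a join need not hide it. For co-location views, matroid union decides whether a tuple is almost always determined up to finitely many choices. For pair grants with at least three locations, the core and its links decide whether it is almost always certain. We leave open the certainty question for two locations and for groups of more than two tags, as well as the accuracy of reconstruction from perturbed views.
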